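\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\kl}[2]{\mathrm{KL}(#1\|#2)}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sm}{\mathsf m}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Smoothed plug-in estimation of Schr\"odinger bridges:\\ minimax rates at small volatility}
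\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the Schr\"odinger bridge with volatility $\eps$, on a time interval $[0,\tau]$, from $n$ samples of a target that lies on an unknown $k$-dimensional manifold. In the known bounds for the Sinkhorn bridge, the exponents of $1/\eps$ and $1/(1-\tau)$ grow linearly in $k$. For targets with a positive H\"older density and $k\ge3$, we construct an estimator for which both exponents equal one. The source may be any measure with a finite second moment. The rate is minimax optimal jointly in $(n,\eps,\tau)$, without logarithmic factors, once $\eps(1-\tau)$ falls below the squared bandwidth of density estimation. The Sinkhorn bridge provably does not attain it. The main tool is a stability inequality for entropic plans that needs no pointwise bound on the Hessian of the potentials.
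\end{abstract}

\section{Introduction}
Many problems in statistics and machine learning ask for a random evolution that carries a distribution $\mu$ to a distribution $\nu$ seen only through samples. The \emph{Schr\"odinger bridge} is a canonical choice: among processes with law $\mu$ at time $0$ and law $\nu$ at time $1$, it is the closest in relative entropy to Brownian motion with volatility $\eps$. Two limits matter in applications. A small $\eps$ brings the bridge close to optimal transport, and the bridge must be followed up to a time $\tau$ near $1$ to produce samples that resemble $\nu$.

\citet{PNW} estimate the bridge $\sP^\star$ by the \emph{Sinkhorn bridge}, which joins $\mu$ to the empirical measure $\nu_n$ of $n$ samples. Suppose that $\nu$ lives on a smooth $k$-dimensional submanifold inside a ball of radius $R$. Their main statistical result (Theorem~4.1) bounds the expected squared total variation error on $[0,\tau]$ by a multiple of
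\begin{equation}\label{eq:old}
\frac{\eps^{-k/2-1}}{\sqrt n}+\frac{R^2\eps^{-k}}{(1-\tau)^{k+2}\,n}\,.
\end{equation}
\citet{MYN} assume in addition that $\mu$ has bounded support, that the manifold is closed and connected with $k\ge3$, and that $\nu$ has a positive Lipschitz density. They allow $\mu$ to be sampled as well, and replace the first term of \eqref{eq:old} by one of order $\eps^{-9k-6}(1-\tau)^{-1}n^{-1}$. Both bounds deteriorate exponentially in $k$ in each of the two limits. \citet{PNW} ask whether their dependence on $\eps$ and $\tau$ is optimal, and whether better estimators exist.

\subsubsection*{Contributions}
We answer these questions for targets with a positive $s$-H\"older density on an unknown closed connected manifold, for any $s>0$ and $k\ge3$. The case $s=1$ is the assumption that \citet{MYN} place on the target. Our estimator $\hat\sP$, the \emph{smoothed Sinkhorn bridge}, joins $\mu$ to an explicit estimate of $\nu$ that does not depend on $\mu$, $\eps$ or $\tau$. For every $\mu$ with finite variance $\sm_2^2$, we prove that
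\begin{equation}\label{eq:new}
\E[\TV^2(\hat\sP_{[0,\tau]},\sP^\star_{[0,\tau]})]\lesssim n^{-\frac{2s}{2s+k}}+\frac{\sm_2}{\eps}\,n^{-\frac{2s+2}{2s+k}}+\frac{n^{-2\beta/k}}{\eps(1-\tau)}\,.
\end{equation}
Here $\beta$ is the number of derivatives of the manifold that the estimator uses, and it may be arbitrarily large. The constant does not depend on $\mu$ or on the ambient dimension. If the manifold is known, the last term disappears and the bound holds on the whole interval $[0,1]$.

Three further results accompany \eqref{eq:new}.
\begin{itemize}
\item It is minimax optimal, up to constants, for all $\eps\le1$ and $\tau\ge1/2$ with $\eps(1-\tau)/\tau\le n^{-2/(2s+k)}$. Each of its three terms is necessary.
\item No analysis of the Sinkhorn bridge can give \eqref{eq:new}. That estimator has risk bounded away from zero as soon as $\eps(1-\tau)/\tau\le n^{-2/k}$, for every source and every target in our model.
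\item Smoothing does not sacrifice the parametric rate. If $\mu$ has $2k+4$ moments and $\eps\le1$, the same estimator has risk $O_\mu\bigl(n^{-1}[\eps^{-k}+(\eps(1-\tau))^{-k/2}]\bigr)$. Up to constants, this is at most the second term of \eqref{eq:old} alone.
\end{itemize}
The bound \eqref{eq:old} is stated without any assumption on the density. Some such assumption is unavoidable for \eqref{eq:new}; see Remark~\ref{rem:s0}.

\paragraph{Outline.}
Section~\ref{sec:background} reduces the problem to a static one. Section~\ref{sec:estimator} defines the model and the estimator. Section~\ref{sec:main} states the results and derives the upper bound from three propositions. The remaining proofs are in the appendices.

\subsubsection*{Notation}
We write $\cP_2(\R^d)$ for the probability measures with finite second moment, and $\sm_q=(\E|X-\E X|^q)^{1/q}$ for $X\sim\mu$. Balls in $\R^d$ are written $B(y,b)$, and $B_k(b)$ is the centered ball in $\R^k$. Derivatives $\nabla^jf$ are measured in operator norm. On a manifold $M$, integrals and $L^q$ norms refer to the volume measure, and $\nabla_M$ is the tangential gradient. The letter $\xi$ denotes a standard Gaussian vector. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on the parameters $(k,s,\beta,L)$ of Section~\ref{sec:model}. Throughout,
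\[
\sigma^2=\frac{\eps(1-\tau)}{\tau}\,,\qquad h=n^{-1/(2s+k)}\,.
\]

\subsection{Related work}
\paragraph{On Schr\"odinger bridges.}
We refer to \citet{Leo} for the general theory. The closest statistical results are the two described above. \citet{BNPS} estimate Schr\"odinger potentials by empirical risk minimization. \citet{PPY} obtain a nearly parametric rate for the terminal law, with a Gaussian source, a well-mixed Ornstein--Uhlenbeck reference, and a target that is a Gaussian perturbation of a law on a subspace. When $\mu$ is a Dirac mass, our problem reduces to estimating a Gaussian convolution of $\nu$. Terms like the first and third in \eqref{eq:new} appear in work on diffusion models, which concerns that case \citep{TY24,ADR}. The middle term is the price of estimating the coupling, and it is our main concern.

\paragraph{On entropic optimal transport.}
\citet{Str} and \citet{GH} showed that empirical entropic transport adapts to intrinsic dimension. For arbitrary marginals on $[0,1]^d$ with $d>4$, \citet{LOW} proved that the density of the quadratic entropic plan can be estimated consistently in Hellinger loss exactly when $n\eps^{d/2}\to\infty$. Our starting point is the stability theorem of \citet{CCGT}, which builds on the gluing method of \citet{EN} and assumes a pointwise semiconcavity bound on one potential. We use only an integral bound on the Hessian, which comes from convexity. An integral estimate of this kind was used by \citet{CPT} to study the entropic cost as $\eps\to0$.

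\paragraph{On smooth measure estimation.}
The rate $n^{-(s+1)/(2s+k)}$ is the minimax Wasserstein rate for smooth densities \citep{NWB,Div}. It also governs the estimation of optimal transport maps with smooth, strongly convex potentials \citep{HR,MBNW}. Our estimate of $\nu$ combines kernel smoothing in charts with local polynomials, following \citet{AL}, \citet{Div} and \citet{TY23}. We analyze it from scratch because we need pointwise information that a Wasserstein bound does not provide.

\section{Background}\label{sec:background}
\subsection{Entropic optimal transport}
Fix $\mu\in\cP_2(\R^d)$ and $\eps>0$. For $\nu\in\cP_2(\R^d)$, the entropic plan $\pi^\nu$ is the unique minimizer of
\[
\int\tfrac12|x-y|^2\dd\pi+\eps\,\kl{\pi}{\mu\otimes\nu}
\]
over the set $\Pi(\mu,\nu)$ of couplings. Suppose that both measures have compact support. Then there are continuous potentials $\varphi,\psi$ such that $\pi^\nu(\mathrm dx,\mathrm dy)=K^\nu_y(\mathrm dx)\nu(\mathrm dy)$, where
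\begin{equation}\label{eq:kernel}
K^\nu_y(\mathrm dx)=e^{(\langle x,y\rangle-\varphi(x)-\psi(y))/\eps}\mu(\mathrm dx)
\end{equation}
is a probability measure for every $y\in\R^d$ \citep{Nutz}. Thus $\psi/\eps$ is a log-Laplace transform. In particular $\psi$ is smooth and convex, $\nabla\psi(y)=\int x\dd K^\nu_y$, and
\begin{equation}\label{eq:breg}
\eps\,\kl{K^\nu_y}{K^\nu_{y'}}=D_\psi(y',y)\coloneqq\psi(y')-\psi(y)-\langle\nabla\psi(y),y'-y\rangle\,.
\end{equation}
For a second target $\nu'$, with potentials $\varphi',\psi'$, put
\[
\cI(\nu'|\nu)=\int\kl{K^{\nu'}_y}{K^\nu_y}\dd\nu'(y)\,.
\]
The chain rule gives
\begin{equation}\label{eq:chain}
\kl{\pi^{\nu'}}{\pi^\nu}=\kl{\nu'}{\nu}+\cI(\nu'|\nu)\,.
\end{equation}
We use a primal and a dual bound on $\cI$. The first is the gluing argument of \citet{CCGT}.

\begin{lemma}\label{lem:basic}
Let $\mu,\nu,\nu'$ have compact support, and let $\gamma\in\Pi(\nu,\nu')$. Then
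\[
\cI(\nu'|\nu)\le\frac1\eps\int D_\psi(y',y)\dd\gamma(y,y')\qquad\text{and}\qquad\cI(\nu'|\nu)\le\frac1\eps\int(\psi'-\psi)\dd(\nu-\nu')\,.
\]
\end{lemma}

\subsection{The Schr\"odinger bridge problem}
As in \citet{PNW}, the Schr\"odinger bridge $\sP^\nu$ is the law of a Brownian bridge of volatility $\eps$ with endpoints $(X_0,X_1)\sim\pi^\nu$. Let $\sQ^\nu$ be the law of $(X_0,X_1+\sigma\xi)$, with $\xi$ independent of the endpoints. We can write $X_\tau=(1-\tau)X_0+\tau(X_1+\sigma\xi)$. Given $(X_0,X_\tau)$, the path on $[0,\tau]$ is a Brownian bridge whatever $\nu$ is. Therefore
\begin{equation}\label{eq:static}
\TV(\sP^\nu_{[0,\tau]},\sP^{\nu'}_{[0,\tau]})=\TV(\sQ^\nu,\sQ^{\nu'})\le\TV(\pi^\nu,\pi^{\nu'})\,,\qquad\tau\in(0,1]\,.
\end{equation}
The next lemma compares targets with different supports. It treats a displacement of the target as a perturbation of the cost, in the spirit of \citet{EN}.

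\begin{lemma}\label{lem:move}
Let $\mu,\nu,\nu'$ have compact support, and let $\gamma\in\Pi(\nu,\nu')$ satisfy $|y-y'|\le\delta$ almost surely. Then $\int\TV(K^\nu_y,K^{\nu'}_{y'})\dd\gamma\le\sm_2\delta/(2\eps)$, and
\[
\TV(\sQ^\nu,\sQ^{\nu'})\le\frac{\sm_2\delta}{2\eps}+\frac1{2\sigma}\int|y-y'|\dd\gamma\,.
\]
\end{lemma}

\section{Proposed estimator: The smoothed Sinkhorn bridge}\label{sec:estimator}
\subsection{The model}\label{sec:model}
Fix $k\ge3$, $s>0$, $L\ge1$, and an integer $\beta$ with $\beta\ge2s+2$ and $\beta>k/2$. Let $\cC=\cC(k,s,\beta,L)$ be the set of probability measures $\nu=p\,\vol_M$, where $M\subset\R^d$ is a compact connected smooth $k$-dimensional submanifold without boundary, such that the following hold at every $y\in M$.
\begin{enumerate}
\item[(M)] There is a map $N_y$ from the ball of radius $1/L$ in $T_yM$ to $(T_yM)^\perp$ whose graph $\{y+u+N_y(u)\}$ lies in $M$ and contains $M\cap B(y,1/L)$. It satisfies $N_y(0)=0$, $\nabla N_y(0)=0$, and $\|\nabla^jN_y\|\le L$ for $2\le j\le\beta$.
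\item[(D)] We have $1/L\le p\le L$, and $u\mapsto p(y+u+N_y(u))$ has $s$-H\"older norm at most $L$. For integer $s$, this refers to Lipschitz derivatives of order $s-1$.
\end{enumerate}
A positive $s$-H\"older probability density on any such smooth manifold belongs to $\cC$, for every $\beta$, once $L$ is large enough.

These conditions give $\vol(M)\le L$ and $\vol(M\cap B(y,b))\asymp b^k$ for $y\in M$ and $b\le1$. Hence $M$ is covered by $O(1)$ charts and has diameter $O(1)$. Chaining the Euclidean Sobolev--Poincar\'e inequalities along overlapping charts gives, whenever $\int f\dd\nu=0$,
\begin{equation}\label{eq:poincare}
\|f\|_{L^{k/(k-1)}(M)}\lesssim\|\nabla_Mf\|_{L^1(M)}\,,\qquad\|f\|_{L^{4/3}(M)}\lesssim\|\nabla_Mf\|_{L^{4/3}(M)}\,.
\end{equation}

\subsection{Defining the estimator}
Split the i.i.d.\ sample $Y_1,\dots,Y_n\sim\nu$ into halves $\cS_1$ and $\cS_2$. Let $r>0$ be a small constant. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let $\kappa\in C_c^\infty(\R^k)$ have integral one and vanishing moments of orders $1,\dots,\lceil s+k/2\rceil$, and put $\kappa_h=h^{-k}\kappa(\cdot/h)$.

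\begin{enumerate}
\item \emph{Charts.} Let $(y_a)$ be a maximal $r$-separated subset of $\cS_1$. For each $a$, pick $k$ vectors in turn from $\{Y-y_a:Y\in\cS_1\cap B(y_a,r)\}$, each as far as possible from the span of the earlier ones. Identify their span isometrically with $\R^k$, and let $P_a(y)$ be the orthogonal projection of $y-y_a$ onto it. Set
\[
\chi_a=\chi(|\cdot-y_a|/r)\,,\qquad\rho_a=\chi_a\prod_{a'<a}(1-\chi_{a'})\,,\qquad\zeta_a=\chi(|\cdot-y_a|/(2r))\,.
\]
\item \emph{Densities.} Set $\hat q_a(u)=|\cS_2|^{-1}\sum_{Y\in\cS_2}\zeta_a(Y)\kappa_h(u-P_aY)$.
\item \emph{Lifts.} For $u\in B_k(3r)$, set $\hat F_a(u)=\sum_i\lambda_iY_i$, where the sum runs over $Y_i\in\cS_2\cap B(y_a,6r)$. The weights minimize $\sum_i|\lambda_i|\,|P_aY_i-u|^\beta$ subject to $\sum_i\lambda_iQ(P_aY_i)=Q(u)$ for all polynomials $Q$ of degree less than $\beta$. If $M$ is known, let $\hat F_a$ instead be the local inverse of $P_a|_M$ near $y_a$.
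\end{enumerate}
Ties are broken measurably. The linear program in step 3 is of the type studied by \citet{DS}. Our estimate of the target is the probability measure
\begin{equation}\label{eq:nuhat}
\hat\nu\ \propto\ \sum_a(\hat F_a)_\sharp\Bigl[\rho_a(\hat F_a(u))\,\hat q_a(u)_+\,\one_{B_k(3r)}(u)\dd u\Bigr]\,.
\end{equation}
If any step is undefined, we put $\hat\nu=\nu_n$. In either case $\hat\nu$ is supported within distance $3r$ of $M$. The \emph{smoothed Sinkhorn bridge} is $\hat\sP=\sP^{\hat\nu}$, and it estimates $\sP^\star=\sP^\nu$.

\begin{remark}
By Proposition 3.1 of \citet{PNW}, $\hat\sP$ is the law of a diffusion whose drift is given by their plug-in formula, with $\hat\nu$ in place of $\nu_n$. As for any mixture of Brownian bridges, no time discretization is needed to sample it: draw $X_0\sim\mu$, draw $X_1$ from $\pi^{\hat\nu}(\cdot|X_0)$, and join the two points by a Brownian bridge. As in their theorem, we take the static problem to be solved exactly.
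\end{remark}

\section{Main results and proof sketch}\label{sec:main}
\subsection{Statistical analysis}

\begin{theorem}[One-sample estimation]\label{thm:upper}
For all $\nu\in\cC$, $\mu\in\cP_2(\R^d)$, $\eps>0$ and $\tau\in(0,1)$,
\begin{equation}\label{eq:upperA}
\E[\TV^2(\hat\sP_{[0,\tau]},\sP^\star_{[0,\tau]})]\lesssim h^{2s}+\frac{\sm_2\,h^{2s+2}}{\eps}+\frac{n^{-2\beta/k}}{\sigma^2}\,.
\end{equation}
If $M$ is known, \eqref{eq:upperA} holds without its last term for all $\tau\in(0,1]$. If $\sm_{2k+4}<\infty$, the same estimator also satisfies
\begin{equation}\label{eq:upperB}
\E[\TV^2(\hat\sP_{[0,\tau]},\sP^\star_{[0,\tau]})]\lesssim\frac1n\Bigl(1+\frac1\sigma+\frac{\sm_{2k+4}}{\eps}\Bigr)^k\,.
\end{equation}
\end{theorem}

By \eqref{eq:upperA}, accuracy $\epsilon_{\rm TV}$ in total variation is reached with
\[
n\asymp\epsilon_{\rm TV}^{-2-k/s}\ \vee\ \Bigl(\frac{\sm_2}{\eps\,\epsilon_{\rm TV}^2}\Bigr)^{\frac{2s+k}{2s+2}}\ \vee\ \bigl(\eps(1-\tau)\epsilon_{\rm TV}^2\bigr)^{-\frac k{2\beta}}
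\]
samples. The exponent of $1/(1-\tau)$ in the sample size is $k+2$ under \eqref{eq:old}. Here it is $k/(2\beta)$, which can be made arbitrarily small. For a smooth density, the exponent of $1/\eps$ can be made arbitrarily close to one.

The proof rests on three propositions. In the first two, $\mu$ is compactly supported and centered, and $\nu=p\,\vol_M\in\cC$. We call a probability measure $\nu'=p'\vol_M$ \emph{admissible} if $1/(2L)\le p'\le2L$. A measurable function $W:M\to[0,1/(8L^2)]$ is a \emph{flux bound} for $\nu'$ if
\[
\Bigl|\int f\dd(\nu'-\nu)\Bigr|\le\int_M|\nabla_Mf|\,W\qquad\text{for all smooth }f\,.
\]

\begin{proposition}[Stability without regularity]\label{prop:stab}
Let $\nu'$ be a random admissible measure with a random flux bound $W$. If $\sup_{y\in M}\E[W(y)^{6k}]\le w^{6k}$, then
\[
\E\,\cI(\nu'|\nu)\lesssim\frac{\sm_2\,w^2}{\eps}\,.
\]
\end{proposition}

This is the central estimate. Even for bounded $\mu$, the Hessian of $\psi$ can be of order $1/\eps$, so a pointwise bound in Lemma~\ref{lem:basic} would give $w^2/\eps^2$. However, the tangential trace of the Hessian is nonnegative and has integral $O(\sm_2)$ over $M$, uniformly in $\eps$. We move $\nu$ to $\nu'$ along a flow with bounded densities, so that only this integral enters. Since $\psi$ is not random, pointwise moments of $W$ suffice, and no logarithm is lost.

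The second proposition gives the parametric rate. Let $J=\lfloor k/2\rfloor+1$, and for $\ell\in(0,1]$ define
\[
\|\nu'-\nu\|_\ell=\sup\Bigl\{\int f\dd(\nu'-\nu):f\in C^\infty(\R^d),\ \|\nabla^jf\|_{L^{4/3}(M)}\le\ell^{-j}\text{ for }1\le j\le J\Bigr\}\,.
\]

\begin{proposition}\label{prop:smooth}
Let $\nu'$ be admissible and $1/\ell\ge1+\sm_{2k+4}/\eps$. Then $\cI(\nu'|\nu)\lesssim\|\nu'-\nu\|_\ell^2$. If also $\ell\le\sigma$, then $\TV(\sQ^{\nu'},\sQ^\nu)\lesssim\|\nu'-\nu\|_\ell$.
\end{proposition}

The measure $\hat\nu$ need not live on $M$, so we pass through an intermediate measure that does.

\begin{proposition}\label{prop:est}
Let $\nu\in\cC$, $n\ge C$, and $\delta=C(\log n/n)^{\beta/k}$. There are an event $\Omega$ with $\mathbb P(\Omega^c)\lesssim1/n$ and a random admissible measure $\tilde\nu$ with the following properties.
\begin{enumerate}
\item[(a)] On $\Omega$ there is $\gamma\in\Pi(\tilde\nu,\hat\nu)$ with $|y-y'|\le\delta$ almost surely, and $\E[\one_\Omega\int|y-y'|^2\dd\gamma]\lesssim n^{-2\beta/k}$. If $M$ is known, then $\tilde\nu=\hat\nu$ on $\Omega$.
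\item[(b)] $\E\,\kl{\tilde\nu}{\nu}\lesssim h^{2s}$.
\item[(c)] $\tilde\nu$ has a flux bound $W$ with $\sup_y\E[W(y)^{6k}]\lesssim h^{6k(s+1)}$.
\item[(d)] $\E\|\tilde\nu-\nu\|_\ell^2\lesssim\ell^{-k}/n$ for every $\ell\in(0,1]$.
\end{enumerate}
\end{proposition}

Our conditions on $\beta$ ensure that
\begin{equation}\label{eq:delta}
\delta\lesssim h^{2s+2}\wedge n^{-1/2}\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $n\ge C$. We may also assume that $\mu$ has compact support. Indeed, let $\mu_j$ be $\mu$ conditioned on $B(0,j)$. Its finite moments converge to those of $\mu$. For each fixed target in $\cP_2(\R^d)$, the entropic plans from $\mu_j$ converge weakly to the plan from $\mu$ \citep{GNB}. Since $\hat\nu$ does not depend on the source, the bounds pass to the limit by lower semicontinuity of total variation and Fatou's lemma. Translating $\mu$ only translates the first coordinate of every plan, so we take $\mu$ centered.

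By \eqref{eq:static}, the risk is at most a constant times
\[
\frac1n+\E[\one_\Omega\TV^2(\sQ^{\hat\nu},\sQ^{\tilde\nu})]+\E[\TV^2(\sQ^{\tilde\nu},\sQ^\nu)]\,.
\]
The middle term vanishes if $M$ is known. Otherwise, Lemma~\ref{lem:move} and (a) bound it by a multiple of $(1\wedge\sm_2\delta/\eps)^2+n^{-2\beta/k}/\sigma^2$. By \eqref{eq:delta}, this is dominated by the right sides of both \eqref{eq:upperA} and \eqref{eq:upperB}.

For the last term, Pinsker's inequality, \eqref{eq:chain}, (b), (c) and Proposition~\ref{prop:stab} give
\[
\E[\TV^2(\pi^{\tilde\nu},\pi^\nu)]\le\E\,\kl{\tilde\nu}{\nu}+\E\,\cI(\tilde\nu|\nu)\lesssim h^{2s}+\sm_2h^{2s+2}/\eps\,.
\]
This proves \eqref{eq:upperA}. For \eqref{eq:upperB}, use instead Proposition~\ref{prop:smooth} and (d), with $1/\ell=1+1/\sigma+\sm_{2k+4}/\eps$.
\end{proof}

\subsection{Completing the results: lower bounds}
The lower bound holds for a single bounded source, which the estimator is allowed to know.

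\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $d\ge k+1$, let $L$ be large enough in terms of $(k,s,\beta)$, and let $\mu$ be uniform on the unit sphere $S\subset\R^{k+1}\subseteq\R^d$. For all $\eps\in(0,1]$ and $\tau\in[1/2,1)$, every estimator $\check\sP$ based on $n$ samples satisfies
\[
\sup_{\nu\in\cC}\E[\TV^2(\check\sP_{[0,\tau]},\sP^\nu_{[0,\tau]})]\gtrsim
\begin{cases}
1\wedge\Bigl(h^{2s}+\dfrac{h^{2s+2}}{\eps}+\dfrac{n^{-2\beta/k}}{\sigma^2}\Bigr)&\text{if }\sigma\le h\,,\\[2ex]
\dfrac1{n\sigma^k}&\text{if }\sigma>h\,.
\end{cases}
\]
If the supremum is restricted to $M=S$, the bound holds without the term $n^{-2\beta/k}/\sigma^2$, and also for $\tau=1$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} match whenever $\sigma\lesssim h\vee\eps$. This covers every $\eps\le1$ when $1-\tau\le h$, and every $\tau\ge1/2$ when $\eps$ is fixed. In particular, on the known sphere, the whole bridge can be estimated consistently exactly when
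\[
n\,\eps^{(2s+k)/(2s+2)}\to\infty\,.
\]
On an unknown manifold, letting $\tau\to1$ shows that early stopping is necessary.

The next proposition shows that the gain comes from the estimator and not only from the analysis.

\begin{proposition}[The Sinkhorn bridge is suboptimal]\label{prop:sink}
There is $c>0$, which may also depend on $d$, such that for every $\nu\in\cC$ and $\mu\in\cP_2(\R^d)$, if $\sigma\vee n^{-1/k}\le c$, then
\[
\E[\TV^2(\sP^{\nu_n}_{[0,\tau]},\sP^\nu_{[0,\tau]})]\ge c\Bigl(1\wedge\frac1{n\sigma^k}\Bigr)\,.
\]
\end{proposition}

For example, let the density be Lipschitz. The Sinkhorn bridge is inconsistent both for $(\eps,\tau)=(1,1-n^{-2/k})$ and for $(\eps,\tau)=(n^{-2/k},1/2)$. In these two cases our risk is $O(n^{-2/(k+2)})$ and $O(n^{-2(k-2)/(k(k+2))})$, respectively.

\begin{remark}\label{rem:s0}
If the H\"older condition is dropped from (D), Steps 0 and 1 in the proof of Theorem~\ref{thm:lower} apply with $s=0$. They show that every estimator then has worst-case risk $\gtrsim1\wedge(n\sigma^k)^{-1}$. So a bound like \eqref{eq:new} cannot follow from a condition on the support alone.
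\end{remark}

\subsection{Application: An unknown source}
Suppose that $\mu\in\cC(k',s',\beta',L)$ is observed only through an independent sample of size $n'$, and form $\hat\mu$ as in \eqref{eq:nuhat}. Let $\hat\psi$ be the target potential of the pair $(\hat\mu,\hat\nu)$. Given a fresh point $X_0\sim\mu$, draw $X_1$ from the law proportional to $e^{(\langle X_0,y\rangle-\hat\psi(y))/\eps}\hat\nu(\mathrm dy)$, and join the two points by a Brownian bridge. Call the resulting law $\hat\sP^{(2)}$.

\begin{corollary}\label{cor:two}
The bounds \eqref{eq:upperA} and \eqref{eq:upperB} hold for $\hat\sP^{(2)}$ after adding
\[
\frac1\eps\,(n')^{-\frac{2s'+2}{2s'+k'}}\ \wedge\ \frac{(1+1/\eps)^{k'}}{n'}
\]
to their right sides. The constants depend on the parameters of both classes.
\end{corollary}

\section{Conclusion}
Smoothing the target before solving the static problem reduces the dependence of the risk on $1/\eps$ and $1/(1-\tau)$ to the first power. No regularity of the source or of the transport map is required, and the rate is optimal when $\sigma\lesssim h\vee\eps$. Some questions remain.

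\begin{description}
\item[The intermediate regime:] For $h\vee\eps\ll\sigma\le\sqrt\eps$ and a bounded source, our upper bound is $h^{2s}\wedge\eps^{-k}/n$ and our lower bound is $\sigma^{-k}/n$. We do not close this gap here.
\item[Larger models:] We have not treated $k\le2$, manifolds with boundary, or densities that vanish. The estimator also uses the values of $(k,s,\beta,L)$.
\item[Computation:] Our results are statistical. We have not studied the cost of solving the static problem with target $\hat\nu$, or its numerical performance.
\end{description}

\appendix
\section{Proofs for Section~\ref{sec:background}}
Here and below we abbreviate $K=K^\nu$, $K'=K^{\nu'}$ and $\cI=\cI(\nu'|\nu)$.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $\bar\pi=K_y(\mathrm dx)\nu'(\mathrm dy)$, so that $\cI=\kl{\pi^{\nu'}}{\bar\pi}$. By \eqref{eq:kernel}, $\eps\,\kl{\cdot}{\bar\pi}$ differs from the entropic objective by a constant on $\Pi(\mu,\nu')$. Hence $\pi^{\nu'}$ minimizes it there. The law of $(x,y')$ under $K_y(\mathrm dx)\gamma(\mathrm dy,\mathrm dy')$ lies in $\Pi(\mu,\nu')$, and its law under $K_{y'}(\mathrm dx)\gamma(\mathrm dy,\mathrm dy')$ is $\bar\pi$. Data processing gives $\cI\le\int\kl{K_y}{K_{y'}}\dd\gamma$, and \eqref{eq:breg} gives the first bound.

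Next, $\eps\log(\mathrm dK'_y/\mathrm dK_y)(x)=(\varphi-\varphi')(x)-(\psi'-\psi)(y)$. Integrate this against $\pi^{\nu'}-\pi^\nu$. The function of $x$ cancels, which leaves
\[
\cI+\int\kl{K_y}{K'_y}\dd\nu(y)=\frac1\eps\int(\psi'-\psi)\dd(\nu-\nu')\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
We may center $\mu$. Let $g$ and $g'$ be the densities of $K_y(\mathrm dx)\gamma(\mathrm dy,\mathrm dy')$ and $K'_{y'}(\mathrm dx)\gamma(\mathrm dy,\mathrm dy')$ with respect to $\mu\otimes\gamma$. Both measures have marginals $\mu$ and $\gamma$. Moreover, $\log(g/g')$ equals $\langle x,y-y'\rangle/\eps$ plus a function of $x$ and a function of $(y,y')$. Put $T^2=\int(g-g')^2/(g+g')$. Since the logarithmic mean is at most the arithmetic mean, Cauchy--Schwarz gives
\[
2T^2\le\int(g-g')\log\frac g{g'}=\frac1\eps\int\langle x,y-y'\rangle(g-g')\le\frac\delta\eps\sqrt2\,\sm_2T\,.
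\]
Thus $\frac12\int|g-g'|\le T/\sqrt2\le\sm_2\delta/(2\eps)$, which is the first claim. The second follows by the triangle inequality, because $\TV(\mathcal N(y,\sigma^2I),\mathcal N(y',\sigma^2I))\le|y-y'|/(2\sigma)$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}
\subsection{Stability}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
We may assume $0<w\le1/(8L^2)$.

\emph{Step 1: an integral bound on the Hessian.} For $y\in M$ let
\begin{equation}\label{eq:G}
G(y)=\operatorname{tr}\bigl(\nabla^2\psi(y)|_{T_yM}\bigr)+|\nabla\psi(y)|\,.
\end{equation}
This function is nonnegative and not random. By Jensen's inequality, $\|\nabla\psi\|_{L^2(\nu)}\le\sm_2$. The trace in \eqref{eq:G} is the tangential divergence of $\nabla\psi$. By the divergence theorem on $M$, it integrates to $-\int_M\langle\nabla\psi,\vec H\rangle$, where the mean curvature vector satisfies $|\vec H|\le kL$. Since $p\ge1/L$,
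\begin{equation}\label{eq:intG}
\int_MG\lesssim\sm_2\,.
\end{equation}

\emph{Step 2: a coupling.} Fix a realization of $(\nu',W)$. By the Hahn--Banach theorem in $L^1(W\vol_M)$, there is a tangent field $V$ with $|V|\le W$ such that $\int f\dd(\nu'-\nu)=\int_M\langle\nabla f,V\rangle$ for all smooth $f$. Put $p_t=(1-t)p+tp'$. Then the measures $p_t\vol_M$ solve the continuity equation in $\R^d$ with the bounded velocity $V/p_t$.

The superposition principle \citep[Theorem 8.2.1]{AGS} gives a probability law $\eta$ on absolutely continuous curves $(\omega_t)_{t\in[0,1]}$ with $\omega_t\sim p_t\vol_M$ and $\dot\omega_t=(V/p_t)(\omega_t)$ for almost every $t$. In particular,
\[
|\dot\omega_t|\le2L\,W(\omega_t)\le1/(4L)\,,\qquad p_t\le2L\,.
\]
By Lemma~\ref{lem:basic}, $\eps\cI\le\int D_\psi(\omega_1,\omega_0)\dd\eta$.

\emph{Step 3: large displacements are locally rare.} Let $b_j=2^jw$. Let $A_0$ be the set of curves with $|\omega_1-\omega_0|\le b_0$. For $j\ge1$, let $A_j$ be the set with $b_j/2<|\omega_1-\omega_0|\le b_j$. Only indices with $b_j\le1/(2L)$ occur. For $z\in M$ put
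\[
A_j(z)=A_j\cap\{|\omega_0-z|\le2b_j\}\,,\qquad\Theta_0(z)=1\,,\qquad\Theta_j(z)=b_j^{-7k}\int_{M\cap B(z,3b_j)}W^{6k}\quad(j\ge1)\,.
\]
We claim that
\begin{equation}\label{eq:rare}
\eta(A_j(z))\lesssim b_j^k\,\Theta_j(z)\,,\qquad\E\,\Theta_j(z)\lesssim2^{-6kj}\,.
\end{equation}
The second bound, and the first for $j=0$, follow from the volume of balls. For $j\ge1$, a curve in $A_j(z)$ travels a distance at least $b_j/2$ inside $B(z,3b_j)$. By Jensen's inequality in time,
\[
(b_j/2)^{6k}\le\int_0^1\bigl(2L\,W(\omega_t)\bigr)^{6k}\one_{B(z,3b_j)}(\omega_t)\dd t\,.
\]
Integrating against $\eta$ and using $p_t\le2L$ proves the claim.

\emph{Step 4: summation.} Let $\alpha=2k/(2k-1)$, so that $(k-1)\alpha<k$. On $A_j(z)$ both endpoints lie within $3b_j$ of $z$. For $i\in\{0,1\}$, H\"older's inequality and \eqref{eq:rare} give
\[
\int_{A_j(z)}|z-\omega_i|^{1-k}\dd\eta\lesssim\Bigl(\int_{M\cap B(z,3b_j)}|z-\cdot|^{(1-k)\alpha}\Bigr)^{1/\alpha}\eta(A_j(z))^{\frac1{2k}}\lesssim b_j\,\Theta_j(z)^{\frac1{2k}}\,.
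\]
Apply Lemma~\ref{lem:breg} on $A_j$ with $b=b_j$, and use Fubini's theorem:
\[
\eps\cI\lesssim\int|\nabla\psi(\omega_0)|\,|\omega_1-\omega_0|^2\dd\eta+\sum_jb_j^2\int_MG\,\Theta_j^{1/(2k)}\,.
\]
By Cauchy--Schwarz, the first term is at most $C\sm_2(\int_MW^4)^{1/2}$, which has expectation $O(\sm_2w^2)$. By Jensen's inequality, \eqref{eq:intG} and \eqref{eq:rare}, the second has expectation at most $C\sm_2w^2\sum_j4^j8^{-j}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Put
\[
H(y)^2=\int\bigl(\sqrt{\mathrm dK_y}-\sqrt{\mathrm dK'_y}\bigr)^2\,,\qquad R(y)^{2J}=\int|x|^{2J}\dd(K_y+K'_y)\,.
\]
Both $\nu$ and $\nu'$ are comparable to $\vol_M$. Since $H(y)^2\le\kl{K'_y}{K_y}$, we have $\|H\|_{L^2(M)}\lesssim\sqrt\cI$. Since $\int K_y\dd\nu=\int K'_y\dd\nu'=\mu$ and $4J\le2k+4$, Jensen's inequality gives $\|R\|_{L^{4J}(M)}\lesssim\sm_{2k+4}$.

Fix a unit vector $v$ and $1\le j\le J$. The $j$th derivative of $\psi/\eps$ at $y$ in direction $v$ is $\eps^{-j}$ times the $j$th cumulant of $\langle x,v\rangle$ under $K_y$. This cumulant is a linear combination of products of moments whose orders sum to $j$. For $i\le J$, the $i$th moments under $K_y$ and $K'_y$ are bounded by $R(y)^i$. By Cauchy--Schwarz they differ by at most $2H(y)R(y)^i$. So $u=(\psi'-\psi)/\eps$ satisfies $\|\nabla^ju\|\lesssim(R/\eps)^jH$, and H\"older's inequality gives
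\[
\|\nabla^ju\|_{L^{4/3}(M)}\lesssim\eps^{-j}\|R^j\|_{L^4(M)}\|H\|_{L^2(M)}\lesssim\ell^{-j}\sqrt\cI\,.
\]
Lemma~\ref{lem:basic} now yields $\cI\lesssim\sqrt\cI\,\|\nu'-\nu\|_\ell$. As $\cI$ is finite, the first claim follows.

For a Borel set $A\subseteq\R^{2d}$, let $f_A(y)=(K_y\otimes\mathcal N(y,\sigma^2I))(A)$. By Pinsker's inequality,
\[
|\sQ^{\nu'}(A)-\sQ^\nu(A)|\le\sqrt{\cI/2}+\Bigl|\int f_A\dd(\nu'-\nu)\Bigr|\,.
\]
Consider the log-density of $K_y\otimes\mathcal N(y,\sigma^2I)$ at $(x,z)$ as a function of $y$. Its first derivative in direction $v$ is $\langle x-\nabla\psi(y),v\rangle/\eps+\langle z-y,v\rangle/\sigma^2$, whose $L^J$ norm under that measure is $O(R(y)/\eps+1/\sigma)$. For $2\le i\le J$, its $i$th derivative does not depend on $(x,z)$ and is $O((R(y)/\eps+1/\sigma)^i)$. Differentiating under the integral gives $\|\nabla^jf_A\|\lesssim(R/\eps+1/\sigma)^j$. Hence $\|\nabla^jf_A\|_{L^{4/3}(M)}\lesssim\ell^{-j}$ uniformly in $A$, which proves the second claim.
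\end{proof}

\subsection{One-sample analysis}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
With probability at least $1-Ce^{-cn}$, the set $\cS_1$ is $r/10$-dense in $M$. Condition on such an $\cS_1$. There are then $O(1)$ charts, and $\sum_a\rho_a=1$ on $M$. Let $F_a$ be the local inverse of $P_a|_M$ from Lemma~\ref{lem:chart}, and set
\[
q_a=((\zeta_ap)\circ F_a)\operatorname{Jac}F_a\,,\qquad\Delta_a=\hat q_a-q_a\,.
\]
Extended by zero, $q_a$ has bounded $s$-H\"older norm on $\R^k$, and it is bounded below on $B_k(3r)$. Moreover,
\[
\E\hat q_a=\kappa_h*q_a\,,\qquad\nu=\sum_a(F_a)_\sharp[(\rho_a\circ F_a)\,q_a\dd u]\,.
\]

\emph{Step 1: the kernel estimates.} Write $\|\cdot\|_*$ for the $L^{6k}$ norm over the randomness of $\cS_2$. Suppose that $\|g\|_{L^1}\lesssim1$ and $\|g\|_\infty\lesssim b^{-k}$ for some $b\ge h$. By Bernstein's inequality, the centered sample mean of $\zeta_a(Y)g(u-P_aY)$ has $\|\cdot\|_*$ norm $O((nb^k)^{-1/2})$. Taking $g=\kappa_h$ and adding the bias $O(h^s)$ gives $\|\Delta_a(u)\|_*\lesssim h^s$. For any constant $c_1>0$, the same inequality and a union bound over a grid of polynomial size show that $\max_a\|\Delta_a\|_\infty\le c_1$ with probability $1-O(1/n)$. Here we use that $nh^k$ is a positive power of $n$ and that $\hat q_a$ is $Ch^{-k-1}$-Lipschitz.

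Let $(\Lambda_j)_{j\ge0}$ be the usual Littlewood--Paley operators on $\R^k$. They sum to the identity, and for $j\ge1$, $\Lambda_j$ is a smooth Fourier multiplier supported at frequencies of order $2^j$. We claim that
\begin{equation}\label{eq:LP}
\sup_u\|\Lambda_j\Delta_a(u)\|_*\lesssim e_j\coloneqq(2^{jk/2}n^{-1/2})\wedge h^s\,.
\end{equation}
For the centered part, take $g=\Lambda_j\kappa_h$ and $b=2^{-j}\vee h$ above. For the bias, use $\|\nabla^i\Lambda_jq_a\|_\infty\lesssim2^{j(i-s)}$ and the vanishing moments of $\kappa$. They give
\[
\|\kappa_h*\Lambda_jq_a-\Lambda_jq_a\|_\infty\lesssim2^{-js}\bigl(1\wedge(2^jh)^{s+k/2}\bigr)\le e_j\,,
\]
because $h^{s+k/2}=n^{-1/2}$.

For $j\ge1$ the frequencies of $\Lambda_j\Delta_a$ stay away from the origin. So, for $i\in\{1,J\}$ and every test function $\phi$,
\begin{equation}\label{eq:parts}
\int\phi\,\Lambda_j\Delta_a=\int\langle\nabla^i\phi,A^a_{ij}\rangle\,,
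\end{equation}
where $A^a_{ij}$ is the convolution of $\Lambda_j\Delta_a$ with a fixed tensor-valued kernel of $L^1$ norm $O(2^{-ij})$. By Minkowski's inequality,
\begin{equation}\label{eq:A}
\sup_u\|A^a_{ij}(u)\|_*\lesssim2^{-ij}e_j\,,\qquad\|A^a_{ij}\|_\infty\lesssim2^{-ij}\|\Delta_a\|_\infty\,.
\end{equation}

\emph{Step 2: parts (a) and (b).} Let $\Omega$ be the event that $\cS_1$ is $r/10$-dense, that the event of Lemma~\ref{lem:lift} holds, and that $\max_a\|\Delta_a\|_\infty\le c_1$, with $c_1$ small. Off $\Omega$, put $\tilde\nu=\nu$ and $W=0$. On $\Omega$, each $\hat q_a$ is positive on $B_k(3r)$, and the normalizing constant in \eqref{eq:nuhat} is $Z=1+O(c_1+\delta)$. Draw $(a,u)$ from the bounded density $Z^{-1}\rho_a(\hat F_a(u))\hat q_a(u)$ on $B_k(3r)$. Let $\gamma$ be the law of $(F_a(u),\hat F_a(u))$, and let $\tilde\nu$ be its first marginal. Part (a) follows from Lemma~\ref{lem:lift}.

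Since $\rho_a$ is Lipschitz, the density $\tilde p$ of $\tilde\nu$ satisfies
\[
|\tilde p(y)-p(y)|\lesssim\delta+\sum_a\bigl(|\Delta_a(P_ay)|+\|\Delta_a\|_{L^1(B_k(3r))}\bigr)\,.
\]
So $\tilde\nu$ is admissible, and $\E\,\kl{\tilde\nu}{\nu}\le L\,\E\|\tilde p-p\|_{L^2(M)}^2\lesssim h^{2s}$.

\emph{Step 3: part (c).} Let $f$ be smooth. Subtracting a constant, assume $\int f\dd\nu=0$. Put $\phi_a=(\rho_af)\circ F_a$, which vanishes outside $B_k(3r)$. Then $\sum_a\int\phi_aq_a=0$, so on $\Omega$
\begin{equation}\label{eq:test}
\Bigl|\int f\dd(\tilde\nu-\nu)\Bigr|\lesssim\sum_a\Bigl|\int\phi_a\Delta_a\Bigr|+\delta\|f\|_{L^1(M)}\,.
\end{equation}
Let $\Gamma=\sum_a\bigl(|\Lambda_0\Delta_a|+\sum_{j\ge1}|A^a_{1j}|\bigr)\circ P_a$. By \eqref{eq:parts}, the right side of \eqref{eq:test} is at most $C\int_M(|f|+|\nabla_Mf|)(\Gamma+\delta)$. By H\"older's inequality and \eqref{eq:poincare}, this is at most $\int_M|\nabla_Mf|\,W$, where
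\[
W=C\bigl(\Gamma+\|\Gamma\|_{L^k(M)}+\delta\bigr)\,.
\]
By \eqref{eq:A}, $W\lesssim c_1+\delta$, so $W\le1/(8L^2)$ for small $c_1$ and large $n$. Since $k\ge3$, \eqref{eq:LP} and \eqref{eq:A} also give $\|W(y)\|_*\lesssim\delta+\sum_{j\ge0}2^{-j}e_j\lesssim h^{s+1}$.

\emph{Step 4: part (d).} Let $f$ be as in the definition of $\|\cdot\|_\ell$, again with $\int f\dd\nu=0$. By \eqref{eq:poincare}, $\ell\le1$ and $J\le\beta$,
\[
\|\phi_a\|_{L^{4/3}}+\|\nabla\phi_a\|_{L^{4/3}}\lesssim\ell^{-1}\,,\qquad\|\nabla^J\phi_a\|_{L^{4/3}}\lesssim\ell^{-J}\,.
\]
In \eqref{eq:test}, use \eqref{eq:parts} with $i=1$ when $2^j\ell\le1$, and with $i=J$ otherwise. With $L^4$ norms taken over $B_k(3r)$, we get
\[
\|\tilde\nu-\nu\|_\ell\lesssim\frac\delta\ell+\sum_a\Bigl(\frac{\|\Lambda_0\Delta_a\|_{L^4}}{\ell}+\sum_{j\ge1:\,2^j\ell\le1}\frac{\|A^a_{1j}\|_{L^4}}{\ell}+\sum_{j:\,2^j\ell>1}\frac{\|A^a_{Jj}\|_{L^4}}{\ell^J}\Bigr)\,.
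\]
By \eqref{eq:delta}, \eqref{eq:LP} and \eqref{eq:A}, the root mean square of the right side is at most
\[
Cn^{-1/2}\sum_{j\ge0}2^{jk/2}\bigl((2^j\ell)^{-1}\wedge(2^j\ell)^{-J}\bigr)\lesssim n^{-1/2}\ell^{-k/2}\,,
\]
because $1<k/2<J$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\nu_0=\mu$. All our targets lie in $\R^{k+1}$. The other coordinates carry only independent noise, so we discard them. Note that $\sigma^2\le\eps\le1$. By \eqref{eq:static}, distances between bridges can be computed from the laws $\sQ^\nu$. We use the standard testing bounds in \citet[Chapter 2]{Tsy}.

\emph{Step 0: two points.} The targets $(1\pm cn^{-1/2}y_1)\nu_0$ belong to $\cC$ and have relative entropy $O(c^2/n)$ with respect to each other. The probabilities of $\{Y_1+\sigma\xi_1>0\}$, where the subscript denotes the first coordinate, differ by at least a multiple of $n^{-1/2}$, uniformly in $\sigma\le1$. Le Cam's method gives risk $\gtrsim1/n$. This settles the theorem when $\sigma\vee h$ is bounded below. From now on $\sigma\vee h$ is at most a small constant.

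\emph{Step 1: the density.} Let $b=C_0(\sigma\vee h)$, with $C_0$ large. Choose $N\asymp b^{-k}$ disjoint balls of radius $10b$ centered on $S$. In the $j$th ball, choose $y_j,y'_j\in S$ within $4b$ of the center and at least $7b$ apart. The functions
\[
g_j=\chi(|\cdot-y_j|/b)-\chi(|\cdot-y'_j|/b)
\]
have disjoint supports and $\nu_0$-mean zero. For $\theta\in\{0,1\}^N$ and $0<a\le c_1(nb^k)^{-1/2}$, put $\nu_\theta=(1+a\sum_j\theta_jg_j)\nu_0$ and $\sQ_\theta=\sQ^{\nu_\theta}$. Since $a\le c_1b^s$, these targets belong to $\cC$ for small $c_1$.

The Varshamov--Gilbert bound gives at least $2^{N/8}$ vectors $\theta$, including $0$, at pairwise Hamming distance at least $N/8$. Also $n\,\kl{\nu_\theta}{\nu_0}\le na^2\lesssim c_1^2N$. For small $c_1$, Fano's inequality therefore bounds the risk below by a multiple of the smallest $\TV^2(\sQ_\theta,\sQ_{\theta'})$ over distinct pairs in this set.

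Fix such a pair and put $F=\sum_j(\theta_j-\theta'_j)g_j$. Then $|F|\le1$, $F$ is $C/b$-Lipschitz, $\int F^2\dd\nu_0\gtrsim1$, and $\nu_\theta-\nu_{\theta'}=aF\nu_0$. For $C_0$ large,
\begin{equation}\label{eq:sep}
\int F(z)\dd(\sQ_\theta-\sQ_{\theta'})(x,z)\ge a\Bigl(\int F^2\dd\nu_0-\frac{C\sigma}b\Bigr)\gtrsim a\,.
\end{equation}
The largest allowed $a$ gives risk $\gtrsim1/(n(\sigma\vee h)^k)$. This proves the case $\sigma>h$, and gives the term $h^{2s}$ when $\sigma\le h$.

\emph{Step 2: the coupling.} The term $h^{2s+2}/\eps$ matters only if $\eps\le h^2$, in which case $b=C_0h$. Use the same family with
\[
a=c_1\bigl((nb^k)^{-1/2}\wedge\sqrt\eps/b\bigr)\,,\qquad t\coloneqq ab/\sqrt\eps\asymp1\wedge(h^{s+1}/\sqrt\eps)\,.
\]
Note that $a\le t\le c_1$. Let $U=|z-x|/\sqrt\eps$. All the $\sQ_\theta$ have the same first marginal, so we may replace $F(z)$ by $F(z)-F(x)$ in \eqref{eq:sep}. The Lipschitz bound on $F$ then gives, for some constant $c_2>0$,
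\begin{equation}\label{eq:U}
\int U\dd|\sQ_\theta-\sQ_{\theta'}|\ge c_2t\,.
\end{equation}

We show that large values of $U$ contribute little to this integral. The $L^1$ Poincar\'e inequality on each of the $N$ spherical caps shows that the constant $Cab$ is a flux bound for $\nu_\theta$ relative to $\nu_0$. By data processing, \eqref{eq:chain} and Proposition~\ref{prop:stab},
\[
\kl{\sQ_\theta}{\sQ_0}\lesssim a^2+a^2b^2/\eps\lesssim t^2\,.
\]
By symmetry, $\pi^{\nu_0}$ is proportional to $e^{-|x-y|^2/(2\eps)}\nu_0\otimes\nu_0$. Its normalizing constant is of order $\eps^{k/2}$, and the same is true with $2\eps$ in place of $\eps$. So $\int e^{|x-y|^2/(4\eps)}\dd\pi^{\nu_0}\lesssim1$. As $\sigma^2\le\eps$, it follows that $\int e^{cU^2}\dd\sQ_0\lesssim1$.

The weighted Pinsker inequality \citep[Theorem 2.1]{BV} states that, for $\phi\ge0$,
\[
\int\phi\dd|\sQ-\sQ_0|\le\Bigl(\frac32+\log\int e^{2\phi}\dd\sQ_0\Bigr)\Bigl(\sqrt{\kl{\sQ}{\sQ_0}}+\frac12\kl{\sQ}{\sQ_0}\Bigr)\,.
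\]
Given $\lambda>0$, take $\phi=\lambda U\one_{U>A}$, with $A=A(\lambda,k)$ so large that the logarithm is at most $1/2$. Applying the inequality to $\sQ_\theta$ and to $\sQ_{\theta'}$ gives $\int U\one_{U>A}\dd|\sQ_\theta-\sQ_{\theta'}|\le Ct/\lambda$. Choose the constant $\lambda$ so that this is at most $c_2t/2$. Then \eqref{eq:U} yields $2A\,\TV(\sQ_\theta,\sQ_{\theta'})\ge c_2t/2$. The risk is therefore $\gtrsim t^2\asymp1\wedge h^{2s+2}/\eps$.

Steps 0--2 use only $M=S$, and they allow $\sigma=0$.

\emph{Step 3: the manifold.} We may assume $\sigma\le n^{-2/k}$, since otherwise $n^{-2\beta/k}/\sigma^2\le h^{2s}$. Now let $b=c_3n^{-1/k}$ and $a=c_3(b^\beta\wedge\sigma)$. Choose $N\asymp b^{-k}$ disjoint balls $B(y_j,4b)$ centered on $S$, and put $g_j=\chi(|\cdot-y_j|/b)$. For $\theta\in\{0,1\}^N$, let $\nu_\theta$ be the image of $\nu_0$ under
\[
y\mapsto\Bigl(1+a\sum_j\theta_jg_j(y)\Bigr)y\,.
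\]
On $S$, this map is within $O(c_3)$ of the identity in $C^\beta$, and its Jacobian is within $O(c_3)$ of one in $C^{\beta-1}$. Hence $\nu_\theta\in\cC$ for small $c_3$. If $\theta$ and $\theta'$ differ in one coordinate, then $\TV(\nu_\theta^{\otimes n},\nu_{\theta'}^{\otimes n})\le Cnb^k\le1/2$.

For arbitrary $\theta,\theta'$, let $F(z)=\one_{|z|>1}\sum_j(\theta_j-\theta'_j)\one_{B(y_j,4b)}(z)$. Differentiating the Gaussian density along radial segments gives
\[
\int F(z)\dd(\sQ_\theta-\sQ_{\theta'})=\frac1\sigma\sum_j\int\!\!\int_0^{ag_j(y)}(\theta_j-\theta'_j)\,\E\bigl[\langle\xi,y\rangle F((1+v)y+\sigma\xi)\bigr]\dd v\dd\nu_0(y)\,.
\]
Suppose that $\theta_j\ne\theta'_j$. In the $j$th term, $|y-y_j|\le3b$ and $0\le v\le\sigma$. Both $\sigma$ and $\sigma/b$ tend to zero as $n\to\infty$. So the integrand equals
\[
\E[\xi_1\one_{\xi_1>-v/\sigma}]+o(1)\ge(2\pi e)^{-1/2}+o(1)\,,
\]
uniformly in all the parameters. For large $n$ we obtain $\TV(\sQ_\theta,\sQ_{\theta'})\gtrsim(a/\sigma)\|\theta-\theta'\|_1/N$. Assouad's lemma, applied to the hypothesis nearest to the estimator, gives risk $\gtrsim(a/\sigma)^2\asymp1\wedge n^{-2\beta/k}/\sigma^2$.
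\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sink}]
Constants here may depend on $d$. Let $b=C_0(\sigma\vee n^{-1/k})$, with $C_0$ so large that $\mathbb P(\sigma|\xi|\ge b/2)\le1/4$. Choose $N\asymp b^{-k}$ disjoint balls $B(y_j,b)$ centered on $M$, and put $f_j(y)=\mathbb P(y+\sigma\xi\in B(y_j,b))$. By \eqref{eq:static}, the total variation error is at least $\frac1{2n}\sum_j|S_j|$, where $S_j=n\int f_j\dd(\nu_n-\nu)$.

We have $f_j\ge3/4$ on $B(y_j,b/2)$ and $f_j\le1/4$ outside $B(y_j,2b)$. For small $b$, this gives $v_j\coloneqq\E S_j^2\gtrsim nb^k\gtrsim1$. Since $\E S_j^4\le3v_j^2+v_j$, H\"older's inequality gives $\E|S_j|\ge v_j^{3/2}(\E S_j^4)^{-1/2}\gtrsim\sqrt{nb^k}$. So the expected error is $\gtrsim(nb^k)^{-1/2}$, and Jensen's inequality finishes the proof.
\end{proof}

\subsection{An unknown source}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Condition on $\hat\nu$, whose support has diameter $O(1)$, and exchange the roles of the two marginals. For a source $\lambda$, let $K^\lambda_x$ be the conditional law of $y$ given $x$ in the plan between $\lambda$ and $\hat\nu$, defined for all $x$ as in \eqref{eq:kernel}. Then $\TV(\hat\sP^{(2)},\hat\sP)=\int\TV(K_x^{\hat\mu},K_x^\mu)\dd\mu$. Apply Proposition~\ref{prop:est} to $\mu$ to obtain $\tilde\mu$, $\gamma$, $\delta'$ and $\Omega'$. Since $\mu\le2L^2\tilde\mu$, on $\Omega'$ the integral is at most a constant times
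\[
\int\bigl[\TV(K^{\hat\mu}_x,K^{\hat\mu}_{x'})+\TV(K^{\hat\mu}_{x'},K^{\tilde\mu}_x)+\TV(K^{\tilde\mu}_x,K^\mu_x)\bigr]\dd\gamma(x,x')\,.
\]
The first term is $O(1\wedge\delta'/\eps)$, because the log-ratio of the two laws has oscillation $O(\delta'/\eps)$. The second has integral $O(1\wedge\delta'/\eps)$ by Lemma~\ref{lem:move}. By \eqref{eq:delta}, the squares of both are within the stated bound. The third has integral at most $\cI(\tilde\mu|\mu)^{1/2}$. Propositions~\ref{prop:stab} and~\ref{prop:smooth}, with parts (c) and (d) of Proposition~\ref{prop:est}, bound $\E\,\cI(\tilde\mu|\mu)$ by a multiple of each of the two stated quantities. The complement of $\Omega'$ has probability $O(1/n')$. On it we use the bound $\TV(K_x^{\hat\mu},K_x^\mu)\lesssim1\wedge1/\eps$, valid because all supports have diameter $O(1)$, so that both log-densities with respect to $\hat\nu$ have oscillation $O(1/\eps)$. This contribution is also within the stated bound. The triangle inequality and Theorem~\ref{thm:upper} complete the proof.
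\end{proof}

\section{Technical lemmas}

\begin{lemma}[Pointwise Bregman bound]\label{lem:breg}
Let $M$ satisfy (M), let $\psi$ be smooth and convex on $\R^d$, and define $G$ by \eqref{eq:G}. If $y,y'\in M$ and $|y-y'|\le b\le1/(2L)$, then
\[
D_\psi(y',y)\lesssim|\nabla\psi(y)|\,|y-y'|^2+b\int_{M\cap B(y,2b)}G(z)\bigl(|z-y|^{1-k}+|z-y'|^{1-k}\bigr)\dd\vol(z)\,.
\]
\end{lemma}

\begin{proof}
Let $F(u)=y+u+N_y(u)$ on the closed ball $B$ of radius $b$ in $T_yM$. This map is $2$-Lipschitz, its Jacobian is at least one, and $y'=F(u')$ with $|u'|\le|y-y'|$. Put $g=\psi\circ F$. A positive semidefinite form has norm at most its trace, so the chain rule gives $\|\nabla^2g\|\lesssim G\circ F$. Moreover,
\[
D_\psi(y',y)=\bigl[g(u')-g(0)-\langle\nabla g(0),u'\rangle\bigr]-\langle\nabla\psi(y),N_y(u')\rangle\,,
\]
and $|N_y(u')|\le L|u'|^2/2$.

To bound the bracket, let $T$ be the average over $z\in B$ of the affine functions $g(z)+\langle\nabla g(z),\cdot-z\rangle$. For $v\in B$, Taylor's formula along segments gives
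\begin{align*}
|g(v)-T(v)|+b\,|\nabla g(v)-\nabla T|&\lesssim b^{1-k}\int_B\int_0^1\|\nabla^2g(v+t(z-v))\|\,|z-v|\dd t\dd z\\
&\le b^{1-k}\int_B\|\nabla^2g(z')\|\,|z'-v|\int_{|z'-v|/(2b)}^\infty t^{-k-1}\dd t\dd z'\\
&\lesssim b\int_B\|\nabla^2g(z')\|\,|z'-v|^{1-k}\dd z'\,.
\end{align*}
The bracket is unchanged when $g$ is replaced by $g-T$. Apply the last display with $v=0$ and $v=u'$, and change variables through $F$.
\end{proof}

\begin{lemma}[Charts]\label{lem:chart}
Let $r$ be small enough, and let $\cS_1$ be $r/10$-dense in $M$. For each $a$ there is a smooth $1.1$-Lipschitz map $F_a:B_k(7r)\to M$ with $F_a(0)=y_a$ and $P_a\circ F_a=\mathrm{id}$. Its image contains $M\cap B(y_a,6r)$, and its derivatives of orders $1,\dots,\beta$ are $O(1)$.
\end{lemma}

\begin{proof}
Let $E$ be a subspace of dimension less than $k$, and choose a unit vector $e\in T_{y_aM}\coloneqq T_{y_a}M$ orthogonal to $E$. By (M), some $Y\in\cS_1$ lies within $r/10+O(r^2)$ of $y_a+0.8re$. Then $|Y-y_a|<r$, and $Y-y_a$ is at distance at least $r/2$ from $E$. So each of the $k$ selected vectors has norm at most $r$ and lies at distance at least $r/2$ from the span of the earlier ones.

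A unit vector in their span therefore has coefficients $O(1/r)$. Each selected vector is within $Lr^2$ of $T_{y_a}M$, so the span makes an angle $O(r)$ with $T_{y_a}M$. On the ball of radius $10r$, the derivative of $u\mapsto P_a(y_a+u+N_{y_a}(u))$ is thus within $O(r)$ of a fixed isometry. The inverse function theorem gives the claims.
\end{proof}

\begin{lemma}[Lifts]\label{lem:lift}
Condition on an $r/10$-dense $\cS_1$. There is an event $E$ of probability $1-O(1/n)$ on which $\hat F_a$ is defined and $|\hat F_a-F_a|\le\delta$ on $B_k(3r)$ for all $a$. Moreover, $\E[\one_E|\hat F_a(u)-F_a(u)|^2]\lesssim n^{-2\beta/k}$ for each $u\in B_k(3r)$.
\end{lemma}

\begin{proof}
We use the norming-set argument of \citet[Chapter 3]{Wen}. Put $U_i=P_aY_i$ for the points used in step 3, so that $Y_i=F_a(U_i)$. By Taylor's theorem and the polynomial constraints,
\[
|\hat F_a(u)-F_a(u)|\lesssim\sum_i|\lambda_i|\,|U_i-u|^\beta\,.
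\]
Call $b\le r$ \emph{good at $u$} if the $U_i$ lying in $u+B_k(b)$ are $cb$-dense in that ball. A polynomial $Q$ of degree less than $\beta$ satisfies $\sup|\nabla Q|\lesssim b^{-1}\sup|Q|$ there. For small $c$, it follows that $|Q(u)|\le2\max|Q(U_i)|$, with the maximum over those $U_i$. By the Hahn--Banach theorem, there are feasible weights supported on these points with $\sum_i|\lambda_i|\le2$. So the minimizing weights give $|\hat F_a(u)-F_a(u)|\lesssim b^\beta$.

The intensity of the points $U_i$ is at least $cn$ on $B_k(4r)$. Hence $b$ fails to be good at a given $u$ with probability at most $Ce^{-cnb^k}$. Let $E$ be the event that $b_n=C(\log n/n)^{1/k}$ is good at every $u\in B_k(3r)$, for every $a$. A union bound over the cells of a grid of mesh $cb_n$ gives $\mathbb P(E^c)\lesssim1/n$. Finally,
\[
\E[\one_E|\hat F_a(u)-F_a(u)|^2]\lesssim\int_0^{b_n}b^{2\beta-1}e^{-cnb^k}\dd b\lesssim n^{-2\beta/k}\,.\qedhere
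\]
\end{proof}

\end{document}
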